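# Cuts from Reusable Gadgets

Claude

*Autonomous unpublished manuscript*

## Abstract

Letchford and Vu derive cutting planes from *gadgets*, which are valid inequalities that force logical clauses when tight. Their *odd gadget cycle* (OGC) inequalities can be separated in polynomial time, but count a gadget again each time it is used. We treat the stronger inequalities in which it is counted once, for gadgets that force arbitrary sets of two-literal clauses. We grade the inequalities by an *order*, with OGC inequalities having order 1. For a list of gadgets with $N$ Boolean variables and clauses in total, we give a linear extended formulation of size $N^{O(1+\log k)}$ that implies all inequalities of order at most $k$. A superclass can therefore be separated in polynomial time for every fixed order, and in quasi-polynomial time for unrestricted order. For $k$ up to a fixed power of $N$, the exponent is optimal among linear extended formulations, up to a constant factor. We also confirm the suspicion of Letchford and Vu that exact separation of strengthened OGC inequalities is NP-hard. Finally, we generate best gadgets on boundedly many variables from a given LP relaxation, and exhibit clique partitioning facets of order at most 4 that the OGC inequalities of the same gadgets do not imply.

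**Keywords:** cutting planes; gadgets; separation; extended formulations; clique partitioning problem

## 1 Introduction

A family of cutting planes is most useful when it comes with an efficient separation algorithm. Letchford and Vu [17] obtain both from *gadgets*. If the clauses forced by some gadgets are contradictory, then those gadgets cannot all be tight, so their slacks sum to at least one. The main algorithmic result of [17] concerns gadgets that force pairs of binary variables to be equal or unequal. It separates, in polynomial time, the *odd gadget cycle* (OGC) inequalities, which arise from contradictory cycles of such pairs.

One gadget may supply many pairs of a cycle. The OGC inequality then contains its slack many times, although one copy suffices for validity. No separation algorithm is given in [17] for the strengthened inequalities, and the authors suspect that the problem is NP-hard.

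This paper extends their separation theorem to these inequalities, and to all gadgets whose clauses have two literals. We measure the reuse of gadgets by a parameter called the *order*. Our main result, Theorem 1, is an explicit linear program (LP) that implies all inequalities of order at most $k$. Its size is $N^{O(1+\log k)}$, where $N$ counts Boolean variables and clauses. Order 1 already covers the OGC inequalities. Any fixed order gives polynomial-time separation of a superclass, and size $N^{O(\log N)}$ suffices to cover every contradictory set of gadgets. For 0-1 problems, Theorem 2 removes the need to list the gadgets in advance, provided that they are certified by a given LP relaxation and that the clauses of each involve boundedly many variables.

We also show that there is little room to improve the main result. Exact separation of the strengthened OGC inequalities is strongly NP-hard (Theorem 3). Moreover, for large $k$ up to a fixed power of $N$, there are instances on which every LP relaxation implying the inequalities of order at most $k$ has size $N^{\Omega(\log k)}$ (Theorem 4). This last bound is unconditional, but it concerns the size of LPs and not the running time of arbitrary algorithms.

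We illustrate the gain on the *clique partitioning problem* (CPP). With the gadgets of [17] unchanged, order 4 yields an infinite family of facets that the OGC inequalities miss (Theorem 5).

Section 2 covers earlier work. Section 3 contains the algorithms, Section 4 the lower bounds, and Section 5 the application. Section 6 lists some open questions.

We write $S$ for the non-empty set of feasible solutions of an integer program, and $P$ for its convex hull. All input data are rational and logarithms have base 2. A *root* of a valid inequality is a member of $S$ at which it is tight. The sum of two sets of vectors is their Minkowski sum.

## 2 Literature Review

Subsection 2.1 summarises the gadget approach. Subsections 2.2 and 2.3 collect what we need on satisfiability and on extended formulations.

### 2.1 Gadgets and odd cycles

In [17], a gadget $r$ is a valid inequality with integral coefficients whose roots all satisfy some known clauses. Let $g_r(x)$ denote its slack. If the clauses of a set $R'$ of gadgets are jointly unsatisfiable, then

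$$\sum_{r\in R'} g_r(x)\ge 1 \tag{1}$$

is valid for $P$ [17, Lemma 1]. We call (1) a *core inequality*.

For 0-1 LPs, a gadget is an *XOR gadget* for a pair $\{i,j\}$ if its roots satisfy $x_i\ne x_j$, and an *EQ gadget* if they satisfy $x_i=x_j$. Each such pair gives an edge, *odd* or *even* respectively, of a multigraph $G^+$ on the variables. A cycle is *odd* if it has an odd number of odd edges. If the edges of an odd cycle $C$ come from gadgets $r(1),\dots,r(t)$, its OGC inequality is $\sum_{s=1}^t g_{r(s)}(x)\ge1$. Propositions 1 and 2 of [17] establish validity and polynomial-time separation, extending the odd cycle method of Caprara and Fischetti [6]. The *strengthened* OGC inequality is (1) with $R'=R(C)$, the set of distinct gadgets on $C$.

Theorem 1 of [17] constructs XOR and EQ gadgets from a linear function $\alpha^Tx$ and its maxima $\beta^{st}$ over solutions with $x_i=s$ and $x_j=t$. The choice of $\alpha$ is left to the user. Generating gadgets from the point to be separated is posed there as an open problem.

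### 2.2 Two-literal clauses

The *implication digraph* of a set of two-literal clauses has a node for every literal, and arcs $(\bar u,v)$ and $(\bar v,u)$ for every clause $u\vee v$. We allow $u=v$.

**Fact 1** (Aspvall, Plass and Tarjan [1]) *The clauses are unsatisfiable if and only if, for some literal $u$, the digraph has walks from $u$ to $\bar u$ and from $\bar u$ to $u$.*

A smallest unsatisfiable subset of such clauses can be found in polynomial time [5]; see [16] for recent related work. In our setting, clauses are paid for in groups. The problem then resembles that of finding a path with fewest labels, which is NP-hard [4].

### 2.3 Extended formulations

An *extended formulation* of a polyhedron $X$ is a linear system whose solution set projects onto $X$. The *non-negative rank* of a matrix is the least number of non-negative rank-one matrices that sum to it.

**Fact 2** (Yannakakis [20]; see also [11]) *If $X$ has an extended formulation with $s$ inequalities, then any matrix recording the slacks of valid inequalities for $X$ at points of $X$ has non-negative rank at most $s+1$.*

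Small monotone Boolean formulas give small extended formulations. This connection is due to Hrubeš [14] and was developed in [3, 8, 11]. Our formulation applies it, in dual form, to the midpoint recursion of Savitch [19], with shortest-path LPs at the bottom level.

In the other direction, Göös, Jain and Watson [11] obtain lower bounds from parity constraints on three or more variables, and Fleming *et al.* [9] separate extension complexity from monotone circuit size. Both study the number of violated constraints minus one, and they are the closest predecessors of Theorem 4. We need a lower bound when the contradiction is just a cycle of two-variable equations, and this calls for a different construction.

A *conjunction* of width $d$ is the indicator function of a subcube obtained by fixing $d$ variables. For $f:\{0,1\}^\nu\to\mathbb R_+$, let $\deg_+(f)$ be the least $d$ such that $f$ is a non-negative combination of conjunctions of width at most $d$. Let $\deg(f)$ be its degree as a multilinear polynomial.

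**Fact 3** (Kothari, Meka and Raghavendra [15, Theorem 1.7]) *There are constants $c_1,c_2>0$ and functions $\chi_b:\{0,1\}^b\times\{0,1\}^b\to\{0,1\}$ with the following property. Suppose that $f:\{0,1\}^\nu\to\mathbb R_+$ has mean 1 and that $b\ge c_2\log\nu$. Then the matrix with entries $f(\chi_b(p_1,y_1),\dots,\chi_b(p_\nu,y_\nu))$, with rows indexed by $p$ and columns by $y$, has non-negative rank at least*

$$2^{\,c_1b\,(\deg_+(f+1/\nu)-8\deg(f))}.$$

## 3 Gadget Inequalities and Separation Algorithms

We define the order in Subsection 3.1 and prove the main theorem in Subsection 3.2. Subsection 3.3 deals with generating gadgets, and Subsection 3.4 contains some remarks.

### 3.1 The order of an inequality

Let $h_1,\dots,h_n$ be properties, each true or false at any given solution. The properties and their negations are the *literals*.

**Definition 1** A *gadget* $r$ consists of an affine function $g_r$ and a non-empty set $F_r$ of two-literal clauses. We require that $g_r(x)\ge0$ for all $x\in S$, and that $g_r(x)\ge1$ whenever $x\in S$ falsifies a clause of $F_r$.

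XOR and EQ gadgets are special cases, with $h_i$ meaning "$x_i=1$" and two clauses per pair. Fix a finite collection $R$ of gadgets, and write $g(x)=(g_r(x))_{r\in R}$ and $M=\sum_r|F_r|$. Let $D$ be the implication digraph of all their clauses, with each arc *labelled* by its gadget. Parallel arcs are kept.

**Definition 2** Let $y\in\mathbb Z_+^R$. A *$(y,k)$-walk* is a concatenation of at most $k$ walks in $D$, each of which uses label $r$ at most $y_r$ times, for every $r$. We call

$$\sum_{r\in R}y_r\,g_r(x)\ge1 \tag{2}$$

a *gadget inequality of order at most $k$* if, for some $i$, there are $(y,k)$-walks from $h_i$ to $\bar h_i$ and from $\bar h_i$ to $h_i$.

**Example 1** Suppose that the edges of an odd cycle come from gadgets $1,2,1,3$, in that sequence. The OGC inequality $2g_1+g_2+g_3\ge1$ has order 1. Its strengthening $g_1+g_2+g_3\ge1$ has order at most 2, and cuts off points with slacks $(1/2,0,0)$. □

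**Lemma 1**

*(a) Every OGC inequality has order 1.*

*(b) If an odd cycle can be cut into $k$ paths, none of which repeats a gadget, then its strengthened OGC inequality has order at most $k$.*

*(c) Every core inequality has order at most $2n$.*

*(d) Suppose that each $F_r$ involves at most three properties, and contains all two-literal clauses on them that it implies. Then every core inequality has order at most 3.*

**Proof.** An edge $\{i,j\}$ of $G^+$ gives an arc from each literal of $h_i$ to a literal of $h_j$. The sign changes exactly when the edge is odd. One trip round an odd cycle therefore leads from $h_i$ to $\bar h_i$, and another leads back. This proves (a) and (b).

For (c), let $y$ be the incidence vector of $R'$. Fact 1 supplies two paths with labels in $R'$, each with fewer than $2n$ arcs. Cut them into single arcs.

For (d), let $v_0$ be either of the two literals given by Fact 1. Take a shortest walk $v_0,v_1,\dots$ from $v_0$ to $\bar v_0$ with labels in $R'$. Let $j$ be least such that $v_j=\bar v_i$ for some $i<j$. Then $v_0,\dots,v_{j-1}$ involve distinct properties. If two arcs of this initial part had the same label $r$, they would be consecutive, since $F_r$ involves at most three properties. But arcs $(a,b)$ and $(b,c)$ with label $r$ imply an arc $(a,c)$ with that label, giving a shorter walk. Hence none of the three walks

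$$(v_0,\dots,v_{j-1}),\qquad (v_{j-1},v_j),\qquad(\bar v_i,\dots,\bar v_0)$$

repeats a label, where the third uses the contrapositives of the first $i$ arcs. Together they lead from $v_0$ to $\bar v_0$. □

### 3.2 An extended formulation

For literals $u$ and $v$, let $K_0(u,v)$ be the set of pairs $(w,\delta)\in\mathbb R_+^R\times\mathbb R$ for which there are node potentials $\pi$ satisfying

$$\pi_b-\pi_a\le w_r\quad\text{for every arc $(a,b)$ with label $r$},\qquad \delta\le\pi_v-\pi_u .$$

For $j\ge0$, define

$$K_{j+1}(u,v)=\bigcap_{\ell}\big(K_j(u,\ell)+K_j(\ell,v)\big), \tag{3}$$

where $\ell$ ranges over all literals. These sets are polyhedral cones, closed under increasing $w$ and decreasing $\delta$. The sum in (3) makes the two halves of a walk share the slack of each gadget, so that it is not counted twice.

**Lemma 2** *For all $j\ge0$ and all literals $u,v$:*

*(a) if $u$ is true and $v$ is false at $x\in S$, then $(g(x),1)\in K_j(u,v)$;*

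*(b) if there is a $(y,2^j)$-walk from $u$ to $v$, then $y^Tw\ge\delta$ for all $(w,\delta)\in K_j(u,v)$.*

**Proof.** We use induction on $j$ in both parts.

(a) For $j=0$, give potential 0 to true literals and 1 to false ones. An arc $(a,b)$ with label $r$ has $\pi_b-\pi_a>0$ only if $x$ falsifies the clause $\bar a\vee b$ of $F_r$. In that case $g_r(x)\ge1$, as required.

For the inductive step, take any $\ell$. If $\ell$ is false, then $(g(x),1)\in K_j(u,\ell)$. If it is true, then $(g(x),1)\in K_j(\ell,v)$. The other cone contains the origin, so $(g(x),1)$ lies in the sum.

(b) For $j=0$, add the arc constraints along the walk and use $w\ge0$.

For the inductive step, split a $(y,2^{j+1})$-walk at a literal $\ell$ into two $(y,2^j)$-walks, which may have no arcs. By (3), we can write $(w,\delta)=(w',\delta')+(w'',\delta'')$, with the summands in $K_j(u,\ell)$ and $K_j(\ell,v)$. Then $y^Tw=y^Tw'+y^Tw''\ge\delta'+\delta''=\delta$. □

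We can now prove the main result.

**Theorem 1 (Separation by Order)** *Let $R$ be a collection of gadgets with $M$ two-literal clauses on $n$ properties, and let $k\ge1$. There is a polyhedron $X_k\supseteq P$ that satisfies all gadget inequalities of order at most $k$. It has an explicit extended formulation with*

$$O\big((4n)^{\lceil\log k\rceil+1}(n+M)\big)$$

*constraints and additional variables.*

*Given $x^*$ with $g(x^*)\ge0$, one LP of this size decides whether $x^*\in X_k$. If $x^*\notin X_k$, it yields a violated valid inequality $y^Tg(x)\ge1$ with $y\ge0$, whose violation is at least that of every gadget inequality of order at most $k$.*

**Proof.** Put $d=\lceil\log k\rceil$ and

$$K=\bigcap_{i=1}^n\big(K_d(h_i,\bar h_i)+K_d(\bar h_i,h_i)\big),\qquad X_k=\{x:(g(x),1)\in K\}.$$

Let $x\in S$. For each $i$, Lemma 2(a) places $(g(x),1)$ in one of the two summands, and the other contains the origin. So $S\subseteq X_k$, and $P\subseteq X_k$ by convexity.

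If $y'$ is the multiplier vector of a gadget inequality of order at most $k$, then Lemma 2(b) applies to both summands for some $i$. Thus

$$y'^Tw\ge\delta\qquad\text{for all }(w,\delta)\in K. \tag{4}$$

In particular, $X_k$ satisfies the inequality.

The system for $K_0(u,v)$ has size $s_0=O(n+M)$. The system for (3) consists of $4n$ systems from the previous level and $2n(|R|+1)$ linking equations. Hence $s_{j+1}\le4n(s_j+O(M))$, which gives $s_d=O((4n)^d(n+M))$. The system for $K$ uses $2n$ systems of level $d$, and the size bound follows.

For separation, solve

$$\delta^*=\sup\{\delta:(w,\delta)\in K,\ w\le g(x^*)\}.$$

This LP is feasible, and $x^*\in X_k$ if and only if $\delta^*\ge1$. Suppose that $\delta^*<1$, and let $y\ge0$ be optimal dual multipliers for $w\le g(x^*)$. All other constraints are homogeneous, so $y^Tg(x^*)=\delta^*$ and $y^Tw\ge\delta$ throughout $K$. Therefore $y^Tg(x)\ge1$ is valid for $X_k$ and is violated by $1-\delta^*$. By (4), every gadget inequality of order at most $k$ has left-hand side at least $\delta^*$ at $x^*$. □

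If $g_r(x^*)<0$ for some $r$, then the gadget itself is a cut. Lemma 1 therefore gives the following.

**Corollary 1** *For an explicitly listed collection of gadgets with two-literal clauses:*

*(a) for fixed $k$, a class of valid inequalities containing all those of order at most $k$, and hence all OGC inequalities, can be separated in polynomial time;*

*(b) all core inequalities, including all strengthened OGC inequalities, are implied by a relaxation of $P$ with an extended formulation of size $n^{\log n+O(1)}M$, where $n\ge2$;*

*(c) if the clauses of each gadget involve at most three properties, a class of valid inequalities containing all core inequalities can be separated in polynomial time.*

For (c), one first adds the implied clauses to each $F_r$.

### 3.3 Generating gadgets on the fly

Now let $S\subseteq\{0,1\}^n$, and let $h_i$ mean "$x_i=1$". Suppose that we are given a relaxation $Q=\{x:Ax\le b\}$ with $S\subseteq Q\subseteq[0,1]^n$. Let $F$ be a non-empty set of two-literal clauses on a set $J$ of variables. For $\sigma\in\{0,1\}^J$, put $Q^\sigma=\{x\in Q:x_J=\sigma\}$. Let $c_\sigma$ be 1 if $\sigma$ falsifies $F$, and 0 otherwise.

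**Definition 3** A *$Q$-gadget for $F$* is an affine function $g$ such that $g\ge c_\sigma$ on $Q^\sigma$ for every $\sigma$.

Such a function is a gadget with clause set $F$. It may involve all $n$ variables, with arbitrary coefficients. A best one can be found by a cut-generating LP in the style of [2].

**Theorem 2 (Best Gadgets)**

*(a) The minimum of $g(x^*)$ over all $Q$-gadgets for $F$ equals*

$$\max\Big\{\sum_\sigma c_\sigma\lambda_\sigma:\ \sum_\sigma(x^\sigma,\lambda_\sigma)=(x^*,1),\ \ Ax^\sigma\le\lambda_\sigma b,\ \ x^\sigma_J=\lambda_\sigma\sigma,\ \ \lambda\ge0\Big\}, \tag{5}$$

*if this LP is feasible. Otherwise, some $Q$-gadget is negative at $x^*$. In both cases the gadget is obtained from the dual LP.*

*(b) Fix $\kappa$ and $k$, and consider all $Q$-gadgets with $|J|\le\kappa$. Given $A$, $b$ and $x^*$, one can in polynomial time either find a violated valid inequality for $P$, or certify that $x^*$ satisfies every inequality of order at most $k$ formed from these gadgets. For $\kappa=k=3$, this covers all of their core inequalities.*

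**Proof.** (a) Since $Q$ is non-empty and bounded, $\lambda_\sigma=0$ forces $x^\sigma=0$. The last three groups of constraints therefore say that $(x^\sigma,\lambda_\sigma)$ lies in the cone generated by $Q^\sigma\times\{1\}$. The dual of (5) minimises $\pi^Tx^*+\pi_0$ subject to $\pi^Tx+\pi_0\ge c_\sigma$ on each $Q^\sigma$. Its feasible solutions are exactly the $Q$-gadgets. It is feasible, since $g\equiv1$ is one of them, so the claim follows from LP duality.

(b) There are $O(n^\kappa)$ choices of $(J,F)$. Solve (5) for each of them. If one LP is infeasible, we have a cut. Otherwise, apply Theorem 1 to the resulting collection of best gadgets.

Suppose that some inequality (2) of order at most $k$, formed from any of the $Q$-gadgets, is violated. Replace each of its gadgets by the best one for the same $(J,F)$, adding the multipliers of gadgets that merge. The same walks certify order at most $k$, and the left-hand side at $x^*$ does not increase. So Theorem 1 finds a cut.

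The last claim follows from Lemma 1(d), because adding implied clauses to $F$ leaves the numbers $c_\sigma$ unchanged. □

### 3.4 Additional remarks

1. On the face $x_i=s$, $x_j=t$, each gadget in [17, Theorem 1] has slack equal to a positive multiple of $\beta^{st}-\alpha^Tx$ plus a constant. The constant is non-negative, and is at least 1 when $(s,t)$ is forbidden. So the gadget is a $Q$-gadget whenever the four bounds $\alpha^Tx\le\beta^{st}$ hold on the corresponding faces of $Q$. Theorem 2 covers all such $\alpha$ at once.
2. With $Q=P$, Theorem 2(a) identifies a best gadget for $F$ among all gadgets. The LP need not then have polynomial size.
3. The cut returned by Theorem 1 need not itself be a core inequality. This is why Corollary 1 is consistent with the hardness result below.

## 4 Lower Bounds

Subsection 4.1 treats exact separation. Subsections 4.2 and 4.3 show that the exponent in Theorem 1 has the right order of growth.

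Both arguments use the following construction. Take a node set and a family $(E_r)_{r\in R}$ of edge sets, each consisting either of even edges or of a single odd edge. The *slack model* is the 0-1 LP with a variable $\xi_v$ for each node, a variable $s_r$ for each $r$, and constraints

$$|\xi_u-\xi_v|\le s_r\quad(\{u,v\}\in E_r\text{ even}),\qquad|\xi_u+\xi_v-1|\le s_r\quad(\{u,v\}\in E_r\text{ odd}).$$

The inequality $s_r\ge0$ is then an EQ or XOR gadget, in the sense of [17], for each edge of $E_r$.

### 4.1 Exact separation

**Theorem 3** *Deciding whether a point violates a strengthened OGC inequality is strongly NP-hard. This holds even if each gadget has at most two pairs, and the point satisfies the LP relaxation and all OGC inequalities.*

**Proof.** We reduce from unweighted max-cut [10]. Let $H$ be a graph with vertices $1,\dots,\nu$, none isolated, and $e$ edges. Let $\tau\in\{1,\dots,e\}$ be the target cut size.

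Create nodes $o_0,\dots,o_\nu$ and an odd edge $\{o_0,o_\nu\}$. For each vertex $v$ and each $\sigma\in\{0,1\}$, join $o_{v-1}$ to $o_v$ by a new path $\Pi(v,\sigma)$ of $2\deg(v)+1$ even edges. Let its second, fourth, and subsequent alternate edges represent the edges of $H$ at $v$.

For each edge $\{v,v'\}$ of $H$ with $v<v'$ and each $\sigma$, form a *double* gadget from its representatives on $\Pi(v,\sigma)$ and $\Pi(v',1-\sigma)$. Every other edge forms a gadget by itself. In the slack model, these gadgets force no further pairs, because the edges of each gadget are disjoint, any two gadgets have a common root, and complementing $\xi$ preserves feasibility.

Set all $\xi_v$ to $1/2$. Set $s_r=1/(2e-\tau+1)$ for double gadgets and $s_r=0$ for the others. This point satisfies the LP relaxation.

An odd cycle consists of the odd edge and one path $\Pi(v,\sigma_v)$ for each $v$. It has $2e$ edges from double gadgets, so its OGC inequality holds. The two representatives of $\{v,v'\}$ on the cycle belong to the same gadget exactly when $\sigma_v\ne\sigma_{v'}$. The number of distinct double gadgets is thus $2e$ minus the size of the cut defined by $\sigma$. The strengthened inequality is violated exactly when this size is at least $\tau$. □

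### 4.2 A function with no narrow certificate

Let $d\ge6$, $m=8^d$ and $T=m^2$. For $t\in\{1,\dots,T\}$, let $\rho(t)\in\{1,\dots,m\}$ be the residue of $t$ modulo $m$. Consider binary variables $u_1,\dots,u_{T-1}$ and $z_1,\dots,z_m$, with constants $u_0=0$ and $u_T=1$. Define

$$\phi(u,z)=\sum_{j=1}^m z_j+\sum_{t=1}^T(1-z_{\rho(t)})\,|u_t-u_{t-1}|.$$

We say that $u$ *jumps* at $t$ if $u_t\ne u_{t-1}$. Every $u$ has a jump, so $\phi\ge1$. Also $\phi\le2T$ and $\deg(\phi)\le3$.

The next proof plays the linear growth of $\phi$ against the quadratic growth of the number of pairs of ones in $z$. A comparison of this kind is used in [11, 18].

**Lemma 3** $\deg_+(\phi-2^{-d})>d$.

**Proof.** Identify $z$ with its support $Z$, and let $u^t$ be the vector whose only jump is at $t$. Put $\alpha=1/(2d)$. We define three measures on pairs $(u,Z)$.

- $\mu_1$: choose $t$ uniformly, and take $u=u^t$ and $Z=\{\rho(t)\}$.
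- $\mu_2$: choose $t$ and $j\in\{1,\dots,m\}$ uniformly and independently, and take $u=u^t$ and $Z=\{\rho(t),j\}$.
- $\mu_3$: put each $j$ in $Z$ independently with probability $\alpha$. Discard the outcome $Z=\emptyset$, without renormalising. Given $Z$, choose $u$ uniformly among the vectors that jump only at positions $t$ with $\rho(t)\in Z$.

Writing $\mu_i(f)$ for the integral of $f$, set

$$L(f)=2\mu_1(f)-\mu_2(f)+\eta\,\mu_3(f),\qquad\eta=\frac{2^{d+2}}{\alpha^2m^2}.$$

Then $L(1)\ge1$. On the support of each measure we have $\phi=|Z|$. Since $d\ge6$,

$$L(\phi)=2-\Big(2-\frac1m\Big)+\eta\alpha m=\frac{1+d\,2^{d+3}}{8^d}<2^{-d}.$$

Thus $L(\phi-2^{-d})<0$. It suffices to prove $L(\psi)\ge0$ for every conjunction $\psi$ of width at most $d$.

Let $J_0$ and $J_1$ index the $z$-variables that $\psi$ fixes to 0 and to 1. We may assume $\mu_2(\psi)>0$, so that $|J_1|\le2$. Let $I$ be the set of $t$ for which $u^t$ meets the conditions of $\psi$ on $u$. This set is an interval.

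We use two observations about $\mu_3$. First, $Z$ avoids $J_0$ with probability at least $(1-\alpha)^d\ge1/2$. Second, given any $Z$ that meets $\rho(I)$, the conditions on $u$ hold with probability at least $2^{-d}$. Indeed, $u$ is then uniform on an affine space over $\mathrm{GF}(2)$. The conditions are at most $d$ affine equations, and some $u^t$ in that space satisfies them.

*Case 1: $J_1=\emptyset$.* Enlarging $Z$ cannot increase $\psi$. So $\mu_2(\psi)\le\mu_1(\psi)$ and $L(\psi)\ge0$.

*Case 2: $J_1=\{i\}$.* Let $\ell$ be the number of $t\in I$ with $\rho(t)=i$, and let $I'=\{t\in I:\rho(t)\notin J_0\cup\{i\}\}$. Then $\mu_1(\psi)=\ell/T$. An outcome of $\mu_2$ satisfying $\psi$ has either $t\in I$ and $\rho(t)=i$, or $t\in I'$ and $j=i$. Hence

$$2\mu_1(\psi)-\mu_2(\psi)\ge\frac{\ell-|I'|/m}{T}. \tag{6}$$

Note also that $\eta\alpha2^{-d-2}=1/(\alpha T)\ge1/T$.

Suppose that $\ell\ge1$. As $I$ is an interval, $|I'|\le m(\ell+1)$, so the right-hand side of (6) is at least $-1/T$. Since $i\in\rho(I)$, the observations give $\mu_3(\psi)\ge\alpha2^{-d-1}$. So $L(\psi)\ge0$.

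Suppose that $\ell=0$. Then $|I|<m$, so the members of $I'$ have distinct residues. Put $\theta=|I'|/m<1$. By concavity in $\theta$, and since $\alpha m\ge1$, the set $Z$ meets $\rho(I')$ with probability

$$1-(1-\alpha)^{\theta m}\ge\theta\big(1-(1-\alpha)^m\big)\ge\theta/2.$$

This event is independent of the coordinates in $J_0\cup\{i\}$. Thus $\mu_3(\psi)\ge\theta\alpha2^{-d-2}$ and $\eta\mu_3(\psi)\ge\theta/T$. The right-hand side of (6) is $-\theta/T$, so again $L(\psi)\ge0$.

*Case 3: $|J_1|=2$.* An outcome of $\mu_2$ satisfying $\psi$ has $\{\rho(t),j\}=J_1$ and $t\in I$. Hence $\mu_2(\psi)\le2/m^2$, and $J_1$ meets $\rho(I)$. The observations give $\eta\mu_3(\psi)\ge\eta\alpha^22^{-d-1}=2/m^2$, so $L(\psi)\ge0$. □

### 4.3 The size of linear relaxations

We now turn $\phi$ into a collection of XOR and EQ gadgets. Indexing copies of constraints by "pointers" is a standard device (see [11, 12]). The additional point here is that the copies can be arranged into odd cycles.

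**Theorem 4** *There are constants $\gamma>0$ and $k_0$ such that the following holds for all integers $k\ge k_0$ and $N\ge k^{1/\gamma}$. There is a 0-1 LP with at most $N$ variables, and a collection of XOR and EQ gadgets with $M\le N$, for which every polyhedron $X\supseteq P$ satisfying*

$$\sum_{r\in R(C)}g_r(x)\ge k^{-\gamma}\qquad\text{for all odd cycles $C$ with at most $k$ edges} \tag{7}$$

*needs at least $N^{\gamma\log k}$ inequalities in any extended formulation.*

**Proof.** Take $\gamma=\min\{1/8,\ c_1/80,\ 1/(10c_2)\}$, with $c_1,c_2$ from Fact 3. Put

$$d=\lfloor(\log k)/7\rfloor,\qquad b=\lfloor(\log N)/4\rfloor,\qquad\varepsilon=2^{1-d},$$

and let $m$, $T$ and $\phi$ be as in Subsection 4.2. For $k_0$ large enough,

$$8T\le k,\qquad\varepsilon\le k^{-\gamma},\qquad d-24\ge\frac{\log k}8,\qquad b\ge\frac{\log N}5\ge c_2(7d+1).$$

*Step 1: a matrix of large non-negative rank.* Regard $f=\phi-\varepsilon$ as a function of $\nu=2^{d+1}T=2^{7d+1}$ variables, by adding dummy variables. Its mean $\bar f$ lies in $(0,2T]$. We have

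$$f/\bar f+1/\nu=(\phi-\theta)/\bar f,\qquad\text{where }\theta=\varepsilon-\bar f/\nu\ge2^{-d}.$$

Adding a non-negative constant cannot increase $\deg_+$, so Lemma 3 gives $\deg_+(\phi-\theta)>d$. Apply Fact 3 to $f/\bar f$. Rescaling does not affect non-negative rank, and dummy variables only duplicate rows and columns. We obtain a matrix $\Phi$ of non-negative rank at least

$$2^{c_1b(d-24)}\ge N^{(c_1/40)\log k}\ge N^{2\gamma\log k}.$$

It has the following form, with $W=\{0,1\}^b$. A row is a tuple $(p_1,\dots,p_{T-1},q_1,\dots,q_m)$ of members of $W$. A column determines functions $u_t,z_j:W\to\{0,1\}$. The entry is

$$\phi\big(u_1(p_1),\dots,u_{T-1}(p_{T-1}),z_1(q_1),\dots,z_m(q_m)\big)-\varepsilon.$$

*Step 2: the gadgets.* Put $W_t=W$ for $0<t<T$, and $W_0=W_T=\{*\}$. Create a node $U(t,p)$ for each $0\le t\le T$ and $p\in W_t$. For $1\le t\le T$, $p\in W_{t-1}$, $p'\in W_t$ and $q\in W$, create nodes $A(t,p,q)$ and $B(t,p',q)$. Take the slack model with the following gadgets.

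- Gadget $(j,q)$ has the even edges $\{U(t-1,p),A(t,p,q)\}$ and $\{B(t,p',q),U(t,p')\}$, for all $t$ with $\rho(t)=j$ and all $p,p'$.
- Gadget $(t,p,p',q)$ has the single even edge $\{A(t,p,q),B(t,p',q)\}$.
- Gadget $0$ has the single odd edge $\{U(0,*),U(T,*)\}$.

The numbers of variables and of clauses are each at most $8T2^{3b}\le kN^{3/4}\le N$.

*Step 3: rows give cycles.* Given a row, put $p_0=p_T=*$. For $t=1,\dots,T$, follow the path

$$U(t-1,p_{t-1}),\quad A(t,p_{t-1},q_{\rho(t)}),\quad B(t,p_t,q_{\rho(t)}),\quad U(t,p_t),$$

and then return along the odd edge. This is an odd cycle $C$ with $3T+1\le k$ edges. Its distinct gadgets are $0$, the $m$ gadgets $(j,q_j)$, and the $T$ gadgets $(t,p_{t-1},p_t,q_{\rho(t)})$. By (7), the inequality $\sum_{r\in R(C)}s_r\ge\varepsilon$ is valid for $X$.

*Step 4: columns give solutions.* Given a column, put $u_0(*)=0$ and $u_T(*)=1$. With $j=\rho(t)$, set

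$$\xi_{U(t,p)}=u_t(p),\qquad\xi_{A(t,p,q)}=u_{t-1}(p)(1-z_j(q)),\qquad\xi_{B(t,p',q)}=u_t(p')(1-z_j(q)),$$

$$s_0=0,\qquad s_{(j,q)}=z_j(q),\qquad s_{(t,p,p',q)}=(1-z_j(q))\,|u_t(p')-u_{t-1}(p)|.$$

The ends of an edge of gadget $(j,q)$ can differ only if $z_j(q)=1$. The constraints of the other gadgets hold with equality. So this is a feasible solution, and it lies in $X$.

The slack of the inequality from Step 3 at the solution from Step 4 is exactly the corresponding entry of $\Phi$. By Fact 2, any extended formulation of $X$ has at least $N^{2\gamma\log k}-1$ inequalities. This is at least $N^{\gamma\log k}$ when $k_0$ is large. □

By Lemma 1(b), the inequalities (7) are weakenings of gadget inequalities of order at most $k$. The exponent in Theorem 1 is therefore optimal up to a constant factor in this range of $k$. Taking $k=\lfloor N^\gamma\rfloor$ and using Corollary 1(b), we obtain the following.

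**Corollary 2** *Over 0-1 LPs with at most $N$ variables and at most $N$ listed gadget clauses, the worst-case size of a smallest extended formulation of a relaxation implying all strengthened OGC inequalities is $N^{\Theta(\log N)}$.*

## 5 Application to the CPP

In the CPP, the solutions are the partitions of the nodes of a complete graph into clusters, with $x_{ij}=1$ when $i$ and $j$ share a cluster. The polytope is full-dimensional [13]. Letchford and Vu use two kinds of gadget:

- $x_{ih}+x_{jh}-2x_{ij}\le1$, an XOR gadget for the pair $x_{ih},x_{jh}$;
- $x_{ij}\le1$, an EQ gadget for the pair $x_{ih},x_{jh}$, for every other node $h$.

The second kind can be reused. To exploit this, we split the hub of an odd wheel [7] into two nodes.

Take a cycle on nodes $1,\dots,c$, called the *rim*, and two *hubs* $a$ and $b$. Let $q\ge2$, and cut the rim into consecutive paths $A_1,\dots,A_{2q}$. The first $2q-1$ paths must have positive even length and the last must have odd length, so that $c$ is odd. Call the ends of the paths *junctions*. Let $h(j)=a$ for odd $j$ and $h(j)=b$ for even $j$. Consider the inequality

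$$x_{ab}+\sum_{j=1}^{2q}\ \sum_{\{t,t'\}\in E(A_j)}\big(x_{t,h(j)}+x_{t',h(j)}-2x_{tt'}\big)\le c. \tag{8}$$

**Theorem 5** *For the CPP on these $c+2$ nodes, (8) is a strengthened OGC inequality of order at most $2q$, and it defines a facet. It is not implied by the OGC inequalities of the two kinds of gadget, even together with the transitivity inequalities $x_{ih}+x_{jh}-x_{ij}\le1$ and the bounds.*

**Proof.** The XOR gadgets along $A_j$ give a path in $G^+$ through the variables $x_{t,h(j)}$. At each junction $t$, the gadget $x_{ab}\le1$ joins $x_{ta}$ to $x_{tb}$. This gives a cycle with $c$ odd edges, whose strengthened inequality is (8). Cutting it before each of its $2q$ even edges gives the bound on the order.

*Roots.* A solution is a root exactly when the slacks of the $c+1$ distinct gadgets sum to 1. We use two kinds of root, in which all unmentioned nodes are singletons.

In a *joined* root, $a$ and $b$ form a cluster with a set $I$ of rim nodes, and exactly one rim edge has both or neither of its ends in $I$. Examples are the sets $I_t=\{t+2,t+4,\dots,t+c-1\}$, taken modulo $c$.

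In a *split* root, $a$ and $b$ are apart. Each path $A_j$ *claims* alternate nodes for the cluster of $h(j)$, in one of two patterns, and no junction is claimed twice. An even path claims both ends or neither, and the odd path claims exactly one.

There are two *basic* split roots, in which no even path claims its ends. As $q\ge2$, an even path shares at most one junction with $A_{2q}$, so its pattern can be switched in at least one basic root. Thus, for every $j$, there are two split roots that differ only in the pattern of $A_j$. Moreover, every rim node is a singleton in some split root.

*Facet.* Suppose that all roots satisfy $\lambda^Tx=\lambda_0$.

Any two non-adjacent rim nodes $t,t'$ are singletons in some joined root. To see this, alternate along both rim paths between them, leaving out two consecutive nodes on the path of odd length. Merging $t$ and $t'$ gives another root, so $\lambda_{tt'}=0$.

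Next, let $t$ be interior to $A_j$, and let $h'$ be the hub other than $h(j)$. In a split root where $t$ is a singleton, both its rim neighbours are with $h(j)$. Moving $t$ to the cluster of $h'$ gives another root, so $\lambda_{th'}=0$.

Put $\omega_t=\lambda_{ta}+\lambda_{tb}$. Comparing the joined roots of $I_t$ and $I_{t+2}$ gives $\omega_{t+1}=\omega_{t+2}$. Comparing those of $I_t$ and $I_t\cup\{t\}$ gives $\lambda_{t-1,t}=-\omega_t$. After subtracting a multiple of (8), we may assume that all $\omega_t$ and all rim coefficients vanish. The joined roots then give $\lambda_{ab}=\lambda_0$.

Let $t_j$ be the junction of $A_j$ and $A_{j+1}$, with indices modulo $2q$. Put $\theta_j=\lambda_{t_j,h(j)}=-\lambda_{t_j,h(j+1)}$. Switching the even path $A_j$ gives $\theta_j=\theta_{j-1}$, for $1\le j<2q$. Switching the odd path gives $\theta_0=-\theta_{2q-1}$. So all $\theta_j$ vanish. A split root now gives $\lambda_0=0$, and hence $\lambda_{ab}=0$. The original equation was therefore a multiple of (8), which proves that (8) defines a facet.

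*Non-implication.* A finite valid system implies a facet-defining inequality of a full-dimensional polytope only if it contains a positive multiple of it. No transitivity inequality or bound is such a multiple. Suppose that an OGC inequality, with $e$ even and $\ell$ odd edges, equals $\kappa>0$ times (8). Comparing slacks at the all-zero and all-one vectors gives

$$e+\ell-1=\kappa c,\qquad\ell-1=\kappa(c-1).$$

Thus $e=\kappa$.

If $e\ge2$, two even edges give variables $x_f$ and $x_{f'}$, possibly equal, with $x_f+x_{f'}\ge1$ at every root. Over the joined roots of $I_1,\dots,I_c$, every variable other than $x_{ab}$ has mean below $1/2$. So one of the two variables is $x_{ab}$, and the other equals 1 at every split root. This is impossible, since the hubs are apart in split roots and every rim node is a singleton in one of them.

Hence $e=\kappa=1$ and $\ell=c$. The negative terms of the $c$ XOR gadgets total $-2c$, as do those of (8), so nothing cancels. Each XOR gadget therefore consists of a rim edge and a hub, and the EQ gadget is $x_{ab}\le1$. Deleting the only even edge leaves a path of XOR edges in $G^+$, along which the hub cannot change. But (8) joins rim nodes to both hubs, a contradiction. □

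For $q=2$, we obtain such facets for every odd $c\ge7$. All of them are implied by the polynomial-size formulation of $X_4$. We offer them as a comparison with the OGC inequalities, and have not checked them against every other known family of CPP facets.

## 6 Conclusions

For gadgets with two-literal clauses, the separation theorem of Letchford and Vu extends from order 1 to a superclass of the inequalities of any fixed order. It extends to all core inequalities at quasi-polynomial cost, and for linear extended formulations that cost cannot be avoided.

Three questions remain open. The first is whether a superclass of all strengthened OGC inequalities can be separated in polynomial time by other means, such as semidefinite programming. The second is whether Theorem 4 survives when each gadget has boundedly many clauses, since our construction uses gadgets with many. The third is whether inequalities of small order can be separated quickly enough to help in branch-and-cut.
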